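# On the Risk and Size of the Condensed Nearest Neighbour Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1968 Hart asked how many points his condensed nearest neighbour rule stores and how much accuracy it loses. We answer both questions up to constant factors, for large samples from any distribution with a density in a fixed dimension $d$. Every subset that classifies the sample correctly has asymptotic risk at most $C^d$ times the Bayes risk $L^*$, and exponential growth in $d$ is necessary. The fraction stored by Hart's algorithm has the order of the conditional entropy $H$ of the label.

For small label noise we obtain the exact first-order answer. The stored fraction is $\kappa_dH$ and the risk is $(1+\kappa_d)L^*$, with one geometric constant $\kappa_d>1$. On the line $\kappa_1=2/(1+\ln 2)$. So the Cover–Hart bound $2L^*$ fails for Hart's rule in every dimension.

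## 1 Introduction

One expects that most of a large training set can be discarded with little harm to a nearest neighbour classifier, since points deep inside a class do not shape the decision boundary.

The standard criterion for what may be discarded is due to Hart [12]. A subset $S$ of a labelled sample defines a classifier $g_S$, which gives a query the label of its nearest point in $S$. The subset is *consistent* if $g_S$ labels the whole sample correctly. Hart's algorithm finds such a subset as follows.

1. Store the first point.
2. Cycle through the sample, and store each inspected point that the current store misclassifies.
3. Stop when a full cycle adds nothing.

Hart closed his note with two questions, to be answered under suitable assumptions on the distribution. What is the expected reduction in the number of stored points? What is the expected increase in risk over the ordinary nearest neighbour rule?

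When the classes overlap, the classical analysis does not apply. It needs the label of the nearest stored point to behave like an independent copy of the query's label. Condensing selects points by their labels, and it favours those with the unlikely label. Repeated passes also reuse the data, so later decisions are not made on fresh observations.

In this paper we study both questions as the sample grows and the dimension stays fixed. Our upper bound on the risk covers all consistent subsets at once. It therefore also applies to the later condensing heuristics [1, 7, 8] and to a minimum consistent subset.

## 2 Previous work

Write $\eta(x)=\mathbb P(Y=1\mid X=x)$. The benchmark is the following result.

**Theorem** (Cover and Hart [5]; see [6, Chapter 5] for this generality). *If $X$ has a density, the expected risk of the nearest neighbour rule on the full sample converges to $\mathbb E[2\eta(X)(1-\eta(X))]\le 2L^*$.*

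Theory for consistent subsets has mostly concerned a fixed data set. Finding a smallest one is NP-hard [17]. Gottlieb, Kontorovich and Nisnevitch [9] give approximation guarantees in terms of the margin. Flores-Velazco and Mount [7] bound the output of their heuristics by counts of boundary points. For Hart's algorithm, Christiansen [4] derives a margin bound from the perceptron, and remarks that the online version stores linearly many points when the classes overlap. These results do not determine the stored fraction.

Sample compression [15] bounds the risk of a consistent subset of size $k$ by $O((k/n)\ln(en/k))$. This says nothing about large subsets and gives no comparison with $L^*$. Prototype rules that relabel cells by majority vote are Bayes consistent [11, 13], but they do not produce consistent subsets. For a weighted form of condensing, Gottlieb, Sharabi and Weiss [10] prove Bayes consistency with deterministic labels. We know of no published Cover–Hart type inequality for Hart's rule or for general consistent subsets.

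We use several existing ideas. Charging a prototype to its nearest oppositely labelled point comes from [7]. Bounding empty convex sets through a finite family of inscribed shapes is customary in stochastic geometry, see [2]. Lemma 2 ends with the compression argument of [15], and Lemma 4 is a coupling from the past in the manner of Propp and Wilson [16].

## 3 Large-sample behaviour of condensed rules

### 3.1 Notation and assumptions

The sample consists of $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$. Our only standing assumption is that the law $\mu$ of $X$ has a density $f$. Distances are Euclidean, and ties have probability zero. Put $f_1=\eta f$, $f_0=(1-\eta)f$ and

$$p(x)=\min\{\eta(x),1-\eta(x)\},\qquad L^*=\mathbb E\,p(X),\qquad H=\mathbb E\,h(p(X)),$$

where $h(p)=-p\ln p-(1-p)\ln(1-p)$. Thus $H=H(Y\mid X)$.

Let $L(S)$ be the probability that $g_S(X)\ne Y$ for a fresh pair, given the sample. Let $S_n$ be the output of Hart's algorithm. An *enemy* of a sample point is a sample point with the other label.

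We write $|V|$ for volume and $\#S$ for cardinality. The open ball is $B(z,r)$, with $B(r)=B(0,r)$, and $r_1$ is defined by $|B(r_1)|=1$. The letter $C$ denotes absolute constants. For Poisson processes and the Mecke formula we refer to [14].

### 3.2 Main result

**Theorem 1 (risk).**
$$\limsup_{n\to\infty}\ \mathbb E\max_{S\text{ consistent}}L(S)\le C^dL^*.$$

**Theorem 2 (size).** *There is $c_d>0$, depending only on $d$, such that*
$$c_dH\le\liminf_{n\to\infty}\frac{\mathbb E\,\#S_n}{n}\le\limsup_{n\to\infty}\frac{\mathbb E\,\#S_n}{n}\le C^dH .$$

**Theorem 3 (small noise).** *For each $d$ there is a constant $\kappa_d$ with the following property. For every $\varepsilon>0$ there is $p_0=p_0(d,\varepsilon)>0$ such that, whenever $p(X)\le p_0$ almost surely,*
$$\limsup_{n\to\infty}\Big|\frac{\mathbb E\,\#S_n}{n}-\kappa_dH\Big|\le\varepsilon H,\qquad \limsup_{n\to\infty}\big|\mathbb E L(S_n)-(1+\kappa_d)L^*\big|\le\varepsilon L^* .$$
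*Moreover,*
$$\kappa_1=\frac{2}{1+\ln 2},\qquad \max\Big\{1,\tfrac16\big(\tfrac43\big)^{d/2}\Big\}<\kappa_d\le C^d. \tag{1}$$

Theorem 3 covers any measurable labelling whose labels are flipped with a small probability, which may depend on the location. By (1), the best constant in Theorem 1 is $e^{\Theta(d)}$.

The proofs concern the Voronoi cell of a prototype with the unlikely label. Consistency alone forces this cell to be small, which gives Theorem 1. The same fact makes the cell forget its past while Hart's algorithm cuts it down. Its evolution then follows one universal process, which defines $\kappa_d$.

### 3.3 Empty convex sets

Take a Poisson process of unit intensity on $\mathbb R^d$. Label its points independently, with label 0 having probability at least $1/2$. Call a convex set *empty* if its interior contains no point of label 0.

**Lemma 1.** *There is an absolute constant $A$ such that for every $v\ge A^d$ the following holds with probability at least $1-v^{-2}$. Every empty convex set containing the centred ball of volume $v^{-2}$ has volume at most $v$.*

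*Proof.* Suppose a convex set $V$ contains $B(r)$ and a point $x$. Then it contains $B(tx,r/2)$ for $0\le t\le1/2$, and we can choose at least $\|x\|/(2r)$ disjoint balls among these. Hence

$$\|x\|\le 2^{d+1}r\,|V|/|B(r)|. \tag{2}$$

Let $|B(r)|=v^{-2}$. If the conclusion fails, intersecting with a centred ball gives an empty convex body $V\supseteq B(r)$ of volume exactly $v$. By (2) it lies within distance $2^{d+1}v^3r$ of the origin. Fix in advance an $(r/8)$-net of that ball. For large $A$ the net can be taken with at most $v^{4d}$ points.

Put $V'=V/2$ and $D=V'-V'$, so that $D\supseteq B(r)$. Choose a maximal set $P\subset V'$ for which the translates $x+V'/8$, $x\in P$, have disjoint interiors. They lie in $\frac98V'$, so $\#P\le9^d$. Maximality gives $V'\subseteq P+D/8$.

Move each point of $P$ to a net point within distance $r/8$, and let $Q$ be the convex hull of the new points. Then $Q\subseteq V'+B(r/2)\subseteq V$ and $V'\subseteq Q+D/4$. It follows that $D\subseteq(Q-Q)+D/2$. Comparing support functions gives $D/2\subseteq Q-Q$.

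The Brunn–Minkowski inequality gives $|D|\ge2^d|V'|$, and the Rogers–Shephard inequality gives $|Q-Q|\le4^d|Q|$. Therefore $|Q|\ge8^{-d}v$.

There are at most $v^{4d9^d}$ candidates for $Q$. Each one of volume at least $8^{-d}v$ is empty with probability at most $\exp(-8^{-d}v/2)$. The product of these two bounds is at most $v^{-2}$ for all $v\ge A^d$ if $A$ is large enough. ∎

Let $\rho$ be the distance from the origin to the nearest point of either label. Let $\Omega$ be the supremum of the volumes of empty convex sets containing $B(\rho/2)$. Since $\mathbb P(|B(\rho/2)|<v^{-2})\le2^dv^{-2}$, Lemma 1 gives $\mathbb P(\Omega>v)\le2^{d+1}v^{-2}$ for $v\ge A^d$. Thus

$$\mathbb E\,\Omega\le C^d,\qquad \mathbb E(\Omega-u)_+\le2^{d+1}/u\quad(u\ge A^d). \tag{3}$$

We also need a local version. Let $\Omega_R$ be the supremum of $|V|$ over empty convex sets with $B(\min\{\rho/2,R\})\subseteq V\subseteq B(R)$. It is bounded, depends only on the points in $B(2R)$, and satisfies $\Omega_R\le\Omega$.

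### 3.4 Queries far from all prototypes

A consistent subset may leave large regions without prototypes. We show that these regions contribute no error in the limit. Define the truncated risk

$$L_T(S)=\mathbb P\big(g_S(X)\ne Y,\ \operatorname{dist}(X,S)\le Tn^{-1/d}\ \big|\ \text{sample}\big).$$

**Lemma 2.** $\displaystyle\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb E\max_{S\text{ consistent}}\big(L(S)-L_T(S)\big)=0$.

*Proof.* Fix $\varepsilon\in(0,1/4)$ and a bounded cube of $\mu$-mass at least $1-\varepsilon$. Put $r=Tn^{-1/d}/2$. Cover the cube by a grid of $O(n/T^d)$ cubic tiles of diameter $r$.

Given a consistent $S$, let $U$ be the union of the tiles that contain a point at distance more than $2r$ from $S$. Every point of $U$ is at distance more than $r$ from $S$. Let $S'\subseteq S$ consist of the prototypes nearest to some point of $U$. Then $g_S=g_{S'}$ on $U$. We first show that $S'$ is small.

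Each $z\in S'$ has a unit vector $e$ such that $B(z+re,r)$ misses $S$. Choose a signed coordinate vector $v$ with $e\cdot v\ge d^{-1/2}$. Split every tile into $m^d$ boxes of side $a=r/(m\sqrt d)$.

Suppose that $z'\in S$ lies in the same tile as $z$, and in the same column of boxes parallel to $v$. Write $z'-z=tv+w$ with $w\perp v$. Then $\|w\|\le r/m$ and $t\le r/\sqrt d$. If $t>3da$, then

$$\|z'-z\|^2\le\frac{tr}{\sqrt d}+\frac{r^2}{m}<\frac{2tr}{\sqrt d}-\frac{2r^2}{m}\le2r\,(z'-z)\cdot e .$$

This would place $z'$ in $B(z+re,r)$. So, in direction $v$, the point $z$ is within $3da$ of the extreme point of $S$ in its column. Consequently $S'$ meets at most $2d(3d+1)m^{d-1}$ of the $m^d$ boxes in each tile.

By absolute continuity we can fix $m$, independently of $T$, so that for large $n$ every such union of boxes has $\mu$-mass at most $\varepsilon$. The empirical measure $\mu_n$ satisfies

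$$\mathbb E\sum_{\text{boxes }b}|\mu_n(b)-\mu(b)|\le\sqrt{\#\text{boxes}/n}=O\big((m/T)^{d/2}\big).$$

This is at most $\varepsilon$ for large $T$. Adding the sample points outside the tiles, we get $\mathbb E\max_S\#S'\le3\varepsilon n$. So with probability at least $1-3\sqrt\varepsilon$, every $S'$ has at most $\sqrt\varepsilon\,n$ points.

Now fix a set of at most $\sqrt\varepsilon\,n$ sample indices and a union of tiles $U$, and condition on the points with these indices. Suppose their classifier has error mass more than $\gamma$ inside $U$. Then it is correct on all other sample points in $U$ with probability at most $e^{-\gamma n/2}$.

For large $T$ there are at most $\exp(n(h(\sqrt\varepsilon)+\varepsilon))$ choices of indices and tiles. With $\gamma=4(h(\sqrt\varepsilon)+\varepsilon)$ the union bound tends to zero. Since $g_{S'}$ is correct on all sample points in $U$, the limit in the lemma is at most $\varepsilon+3\sqrt\varepsilon+\gamma$. Let $\varepsilon\to0$. ∎

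### 3.5 Localisation and the proof of Theorem 1

Let $\Lambda_k(x_0)$ be the dyadic cube of generation $k$ containing $x_0$. A cube contributes at most its $\mu$-mass to an expected risk or to the expected stored fraction. Call this contribution, divided by the mass, the *local value*.

Suppose that for $\mu$-almost every $x_0$ the local value on $\Lambda_k(x_0)$ is at most $\phi(x_0)$ in the limit $n\to\infty$ followed by $k\to\infty$. Two applications of Fatou's lemma then bound the limit superior of the global quantity by $\mathbb E\phi(X)$. The corresponding statement holds for lower bounds on $\mathbb EL(S_n)$ and $\mathbb E\#S_n/n$. So it suffices to estimate local values.

Fix a Lebesgue point $x_0$ of $f_0$ and $f_1$ with $f(x_0)>0$. Put $p=p(x_0)$ and $q=1-p$, and name the labels so that label 1 has probability $p$ at $x_0$. **From now on $o(\cdot)$ refers to $n\to\infty$ followed by $k\to\infty$, with $x_0$ and all auxiliary radii fixed.**

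Dilate space by $(nf(x_0))^{1/d}$, and let $\Lambda$ be the image of $\Lambda_k(x_0)$. Let $\lambda_y$ be the intensity of sample points of label $y$ after the dilation. Then

$$|\Lambda|=(1+o(1))\,n\mu(\Lambda_k(x_0)),\qquad\int_\Lambda\big(|\lambda_0-q|+|\lambda_1-p|\big)=o(|\Lambda|). \tag{4}$$

A layer of fixed width around $\partial\Lambda$ has volume $o(|\Lambda|)$ and contains $o(|\Lambda|)$ sample points in expectation. All boundary effects below are therefore absorbed in $o(1)$.

The *frequency* of a family of sample points is their expected number in $\Lambda$, divided by $|\Lambda|$. For a quantity $F(z)$ attached to sample points, put

$$\langle F\rangle=\frac1{|\Lambda|}\,\mathbb E\sum_{z\in\Lambda\text{ of label }1}F(z).$$

We generate the order of the sample by sorting independent uniform stamps $\theta\in[0,1)$, which does not change its law. The *age* of a point $x$ relative to $z$ is $\theta_x-\theta_z\bmod1$. During the cycle that follows an inspection of $z$, the other points are inspected in order of age.

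**Lemma 3.** *Let $F(z)$ be a bounded function of the relative positions, labels and ages of the other sample points in $B(z,R)$. Then $\langle F\rangle=p\,\mathbb EF+o(1)$. Here the expectation is over a unit Poisson process with independent Bernoulli$(p)$ labels and uniform ages. For sums over label 0 the factor $p$ is replaced by $q$.*

*Proof.* Condition on a point at $z$. The remaining $n-1$ points are independent and have independent uniform ages. The laws $\mathrm{Bin}(n-1,\pi)$ and $\mathrm{Poi}((n-1)\pi)$ are within $\pi$ in total variation [3], and the $\mu$-mass of $B(z,R)$ tends to zero uniformly in $z$. So the points in this ball may be replaced by a Poisson process with the same intensity.

The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. By (4), the $L^1$ distance on $B(z,R)$ to the constant intensities $(q,p)$ has average $o(1)$ over $z\in\Lambda$. By (4) again, the weight $\lambda_1(z)$ may be replaced by $p$. ∎

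*Proof of Theorem 1.* Let $S$ be consistent and let $z\in S$ have label 1. Its Voronoi cell $K(z)$ is convex and has no sample point of label 0 in its interior. It contains the ball around $z$ whose radius is half the distance to the nearest other sample point. With $T'=Tf(x_0)^{1/d}$ we therefore have

$$|K(z)\cap B(z,T')|\le\Omega_{T'}(z), \tag{5}$$

where the right side is computed from the sample around $z$ and does not depend on $S$.

Queries of label 1 contribute at most $p+o(1)$ to the local value of $\mathbb E\max_SL_T(S)$. A query of label 0 contributes only if it lies in one of the sets in (5). By (4) and Lemma 3, the local value is at most

$$p+\langle\Omega_{T'}\rangle+o(1)\le p\,(1+\mathbb E\,\Omega)+o(1). \tag{6}$$

Use (3) and integrate over $x_0$. The resulting bound does not depend on $T$, so Lemma 2 completes the proof. ∎

### 3.6 The cell of a mislabelled point

Let the *rain* be a unit Poisson process on $\mathbb R^d\times(0,\infty)$, with the second coordinate called age. The origin will play the part of a prototype, and the rain points will be its enemies.

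An *$R$-run* is a finite set of sites that grows with the age $t$. Write $U_t$ for the closed Voronoi cell of the origin with respect to the current sites. The rules are as follows.

- Initially there is no site in $B(R)$.
- A rain point $(x,t)$ with $x\in B(R)$ is *accepted* as a site exactly when $x\in U_{t-}$. No other sites are added in $B(R)$.
- Sites outside $B(R)$ may be added arbitrarily, even with knowledge of the whole rain.

The last rule allows for the dependence between the rest of Hart's algorithm and the points near the prototype.

**Lemma 4.** *The rain determines convex bodies $(V_t)_{t>0}$ and times $t_R$, with $t_R\to0$ almost surely as $R\to\infty$, such that the following hold.*

*(a) Every $R$-run has $U_t=V_t\subset B(R/2)$ for all $t\ge2t_R$. The event $\{t_R\le1/2\}$, and $V_1$ on this event, depend only on the rain in $B(R)\times(0,1]$.*

*(b) The law of $V_t$ is rotation invariant and equals that of $t^{-1/d}V_1$. The constant*
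$$\kappa_d:=\mathbb E|V_1|$$
*is at most $C^d$.*

*(c) On $\{t_R\le1/2\}$, every $R$-run accepts between $M_R^-$ and $M_R^+$ points outside $B(r_1)$ by age 1. Here $M_R^\pm$ depend only on the rain in $B(R)\times(0,1]$, and $M_R^\pm/\ln|B(R)|\to\kappa_d$ in probability.*

*Proof.* Put $a=1/(2\sqrt d)$, and let $e_1,\dots,e_d$ be the coordinate vectors. Choose $2d$ small balls centred at $\pm ae_i$, so small that any choice of one point from each has three properties:

- the points lie in $B(1)$;
- each is closer to the origin than to any of the others;
- the Voronoi cell of the origin with respect to them lies in $B(1)$.

Fix a large $b\ge2$. For $t>0$ put $\ell=t^{-1/d}$, and let $G_t$ be the event that the following three conditions hold.

1. No point of age at most $t$ lies in $B(2\ell)$.
2. Every convex set that contains $B(\ell)$ and has no point of age at most $t$ in its interior lies in $B(b\ell)$.
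3. Exactly $2d$ points with ages in $(t,2t]$ fall in $B(b\ell)$, one in each small ball dilated by $\ell$.

Condition 2 depends only on the points in $B(b\ell)$, because a violating set can be intersected with the closure of that ball.

Condition 1 has positive probability. By Lemma 1 and (2), the probability of condition 2 tends to one as $b\to\infty$. Condition 3 has positive probability and is independent of the first two. We fix $b$ so that $\mathbb P(G_1)>0$.

The map $(x,t)\mapsto(2^{-1/d}x,2t)$ preserves the law of the rain. It is mixing, because its iterates move any two compact intervals of ages apart. So the indicators of $G_{2^j}$, $j\in\mathbb Z$, form a stationary ergodic sequence.

Let $t_R$ be the least $t\in2^{\mathbb Z}$ such that $2bt^{-1/d}\le R$ and $G_t$ occurs. It is finite and decreases to zero as $R\to\infty$. By stationarity, $\ln(t_R|B(R)|)$ is bounded in probability.

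(a) Consider any $R$-run at age $t=t_R$. All sites are at distance at least $2\ell$ from the origin, so $U_t\supseteq B(\ell)$. No rain point of $B(R)$ with age at most $t$ lies in $U_t$, since it was either rejected or became a site. Condition 2, applied to $U_t\cap B(R)$, together with convexity gives

$$U_t\subset B(b\ell)\subseteq B(R/2).$$

From then on, new sites outside $B(R)$ cannot change the cell.

During $(t,2t]$ precisely the $2d$ points of condition 3 are accepted. The cell they define lies in $B(\ell)\subseteq U_t$, so it equals $U_{2t}$. Thus all $R$-runs agree from age $2t_R$ onwards. Call their common cell $V_t$. This does not depend on $R$, because an $R'$-run with $R'>R$ is also an $R$-run. The claim about dependence on the rain follows from the construction.

(b) The body $V_t$ is the limit as $R\to\infty$ of the runs with no outside sites. This description commutes with rotations and with every scaling $(x,t)\mapsto(cx,c^{-d}t)$, which gives both invariances. It also shows that $V_t$ depends only on ages up to $t$. Finally, $|V_1|\le\Omega$, where $\Omega$ is computed from the points of age at most 1, all given label 0. Now use (3).

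(c) Call a rain point $(x,t)$ *effective* if $x\in V_{t-}$. The numbers of effective points in successive dyadic intervals of age form a stationary ergodic sequence. By the Mecke formula their mean is

$$\int_1^2\mathbb E|V_t|\,dt=\kappa_d\ln2 .$$

Let $M_R$ count the effective points with ages in $(2t_R,1]$. Birkhoff's theorem gives $M_R/\ln(1/t_R)\to\kappa_d$ almost surely. Hence $M_R/\ln|B(R)|\to\kappa_d$ in probability.

Up to age $2t_R$, a run accepts the $2d$ points of condition 3 and some points whose norms lie between $t_R^{-1/d}$ and $R$. An accepted point $x$ is at distance at least $\|x\|$ from all earlier sites. By a volume comparison, a shell $s\le\|x\|<2s$ therefore contains at most $5^d$ accepted points. We may take

$$M_R^+=M_R+2d+5^d\big\lceil\log_2(Rt_R^{1/d})\big\rceil,$$

and let $M_R^-$ be $M_R$ minus the number of rain points in $B(r_1)\times(0,1]$. Both corrections are bounded in probability. When $t_R>1/2$, set $M_R^\pm=0$. ∎

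**Lemma 5.** *The constant $\kappa_d$ satisfies (1).*

*Proof.* The upper bound is part of Lemma 4.

*The line.* Let $\xi_t$ be the right endpoint of $V_t$, so that $\mathbb E\xi_t=\kappa_1/(2t)$. At rate $\xi_t$ it is multiplied by $Z/2$, where $Z$ is uniform on $[0,1]$. Each jump lowers $\ln\xi_t$ by $1+\ln2$ on average. The logarithm is integrable because $\rho/2\le\xi_1\le|V_1|$. Scaling gives

$$\ln2=\mathbb E\ln\xi_1-\mathbb E\ln\xi_2=(1+\ln2)\int_1^2\frac{\kappa_1}{2t}\,dt .$$

Hence $\kappa_1=2/(1+\ln2)$.

*The bound $\kappa_d>1$.* Let $W_t$ be the cell of the origin with respect to all rain points of age at most $t$. Then $W_t\subseteq V_t$, and

$$\mathbb E|W_1|=\int e^{-|B(\|x\|)|}\,dx=1.$$

If $\kappa_d=1$, then $V_1=W_1$ and $V_2=W_2$ almost surely. But with positive probability exactly one point with age in $(1,2]$ falls in $2V_1$, and it lies in the interior of $2V_1$ and outside $V_1$. This point cuts $W_1$ and leaves $V_1$ unchanged, a contradiction.

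*The exponential bound.* Write $\kappa=\kappa_d$ and $m=|B(\|x\|)|$. By Lemma 4(b), $\mathbb P(x\in V_t)=\psi(tm)$ for a function $\psi\le1$ with $\int_0^\infty\psi=\kappa$. So the effective points of age at most 1 have intensity

$$\int_0^1\psi(tm)\,dt\le\min\{1,\kappa/m\}$$

at $x$. Their bisectors cut out $V_1$.

Let $|B(r)|=2\kappa$. Since $\mathbb E|V_1|=\kappa$, these bisectors remove at least half of $B(r)$ in expectation. The cap removed by a site $x$ lies in a half-ball of radius $(r^2-\|x\|^2/4)_+^{1/2}$.

Put $w=\|x\|^2/r^2=(m/2\kappa)^{2/d}$. Convexity gives $1-w/4\le\frac34w^{-1/3}$. So the site removes at most the fraction $\frac12(\frac34)^{d/2}(m/2\kappa)^{-1/3}$ of $B(r)$. Therefore

$$1\le\Big(\frac34\Big)^{d/2}\int_0^\infty\min\Big\{1,\frac\kappa m\Big\}\Big(\frac m{2\kappa}\Big)^{-1/3}dm=\frac92\,2^{1/3}\kappa\Big(\frac34\Big)^{d/2}<6\kappa\Big(\frac34\Big)^{d/2}.$$

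This proves the lemma. ∎

### 3.7 Proofs of Theorems 2 and 3

We return to the dilated cube $\Lambda$. Let $s$ be the frequency of the points stored by Hart's algorithm. By (4) it equals the local stored fraction up to $o(1)$.

**Counting by nearest enemies.** Let $\delta(x)$ be the distance from a sample point $x$ to its nearest enemy. When $x$ is stored, its nearest earlier prototype, if there is one, is an enemy. So all earlier prototypes are at distance at least $\delta(x)$ from $x$. This has two consequences for every $a>0$.

- Stored points with $\delta(x)\ge a$ are pairwise at least $a$ apart.
- At most $5^d$ stored points with $a\le\delta(x)<2a$ share a nearest enemy.

For $z$ of label 1, let $N_R(z)$ count the stored points whose nearest enemy is $z$ and whose distance to $z$ lies in $[r_1,R)$. Then $N_R\le5^d\lceil\log_2(R/r_1)\rceil$. For $r_1\le R\le R'$ we have

$$-o(1)\le s-\langle N_R\rangle\le2p+5^dp\,\big\lceil\log_2(R'/R)\big\rceil+\frac{2^d}{|B(R')|}+o(1). \tag{7}$$

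Indeed, points of label 1 have frequency $p+o(1)$. By Lemma 3, points of label 0 with $\delta<r_1$ have frequency at most $p+o(1)$. The next term counts stored points of label 0 with $R\le\delta<R'$. Those with $\delta\ge R'$ are centres of disjoint balls of radius $R'/2$, which gives the last term.

Take $R=r_1$ and $|B(R')|=1/p$, or let $R'\to\infty$ if $p=0$. This gives

$$s\le C^dh(p)+o(1), \tag{8}$$

and hence the upper bound in Theorem 2. When $p=0$, (6) and (8) already give the local estimates needed for Theorem 3.

**Most mislabelled points evolve in isolation.** Let $p>0$ be small. We write $\epsilon(p)$ for quantities that depend only on $p$ and $d$ and tend to zero with $p$. Choose

$$|B(R)|=\frac1{p\ln^2(1/p)},\qquad|B(R')|=\frac1p .$$

Call a sample point $z$ of label 1 *isolated* if

1. it is stored at its first inspection;
2. no earlier prototype lies in $B(z,R)$ at that moment;
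3. no other sample point of label 1 lies in $B(z,2R)$.

In the first pass each point is independent of the store that precedes it. The region in which a point of label 1 would be rejected is one in which a point of label 0 would be stored. By (4), failures of condition 1 have frequency at most $(p/q)s+o(1)$.

Apart from a boundary layer, the part of $\Lambda$ within distance $R$ of the current store has volume at most $|B(R)|\,\#(S_n\cap\Lambda)$. By the same independence, failures of condition 2 have frequency at most $ps|B(R)|+o(1)$.

By Lemma 3, failures of condition 3 have frequency at most $2^dp^2|B(R)|+o(1)$. By (8), the three bounds sum to at most $p\,\epsilon(p)+o(1)$.

Now let $z$ be isolated. Every other sample point $x\in B(z,R)$ has label 0 and is still unstored when $z$ is stored. Its nearest enemy is $z$. So from then on, $x$ is stored at an inspection exactly when it lies in the current cell of $z$.

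During the next full cycle, the algorithm therefore performs an $R$-run around $z$ up to age 1. The sample points in $B(z,R)$, with their ages, serve as the rain. This statement is deterministic and requires no independence between passes.

Compute $t_R$, $V_1$ and $M_R^\pm$ from the points around $z$, ignoring their labels. Call $z$ *regular* if it is isolated and $t_R\le1/2$. Since $R\to\infty$ as $p\to0$, Lemmas 3 and 4 give

$$\langle\mathbf 1\{\text{not regular}\}\rangle\le p\,\epsilon(p)+o(1). \tag{9}$$

The final cell of a regular point is $K(z)=z+V_1$. Indeed, rejected points of $B(z,R)$ stay outside the cell and are never stored later. Prototypes outside $B(z,R)$ cannot cut a cell contained in $B(z,R/2)$.

**Size.** The ratio $N_R/\ln|B(R)|$ is bounded by a constant depending only on $d$. By (9), Lemma 3 and Lemma 4(c), it is within $\epsilon(p)$ of $\kappa_d$, except at points of frequency at most $p\,\epsilon(p)+o(1)$. Also $p\ln|B(R)|/h(p)\to1$ as $p\to0$, and the right side of (7) is $O_d(p\ln\ln(1/p))+o(1)$. Hence

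$$|s-\kappa_dh(p)|\le\epsilon(p)h(p)+o(1). \tag{10}$$

Integration over $x_0$ proves the size statement of Theorem 3.

Since $\kappa_d>1$, (10) also gives $s\ge h(p)/2-o(1)$ for $p$ below some threshold $p_1(d)>0$. For every $p$, the current store misclassifies at least one of the two labels at each location. So the first pass alone gives $s\ge p-o(1)$. For $p\ge p_1(d)$ this is at least $p_1(d)h(p)-o(1)$. The lower bound in Theorem 2 follows.

**Risk.** Choose $u=u(p)\ge A^d$ tending to infinity so slowly that $u\,\epsilon(p)\to0$ for the function in (9).

The cell of a regular point has volume $|V_1|$. For any other stored point of label 1, the truncated cell in (5) has volume at most $u+(\Omega_{T'}-u)_+$. By (3), (9) and Lemma 3, the local value of $\mathbb EL_T(S_n)$ is at most

$$p+\big\langle|V_1|\mathbf 1\{t_R\le\tfrac12\}\big\rangle+u\,\langle\mathbf 1\{\text{not regular}\}\rangle+\big\langle(\Omega_{T'}-u)_+\big\rangle+o(1)\le p\,(1+\kappa_d+\epsilon(p))+o(1).$$

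Here $\epsilon(p)$ does not depend on $T$. Integration over $x_0$ and Lemma 2 give the upper bound on the risk.

For the lower bound, let $w$ be the expected fraction of the volume of $\Lambda$ on which $g_{S_n}=1$. The cells of regular points have disjoint interiors, so

$$w\ge p\,\mathbb E\big[\min\{|V_1|,u\}\,\mathbf 1\{t_R\le\tfrac12\}\big]-u\,\langle\mathbf 1\{\text{not regular}\}\rangle-o(1)\ge p\,(\kappa_d-\epsilon(p))-o(1).$$

By (4), the local value of $\mathbb EL(S_n)$ is $qw+p(1-w)+o(1)$. This is at least $p(1+\kappa_d-\epsilon(p))-o(1)$. Integration over $x_0$, together with Lemma 5, completes the proof of Theorem 3. ∎

### 3.8 Two complements

**Hart's subset can be far from the smallest.** The algorithm RSS of [7] scans the sample in increasing order of $\delta(x)$. It keeps $x$ unless a kept point is closer to it than $\delta(x)$, and its output is consistent.

Kept points with $\delta\ge R'$ are at least $R'$ apart. Kept points with a common nearest enemy subtend angles of at least $60^\circ$ at it [7, proof of Theorem 3], so there are at most $3^d$ of them. The frequency of kept points is therefore at most $(1+3^d)p+2^d/|B(R')|+o(1)$ for every $R'$.

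So a minimum consistent subset keeps an expected fraction of at most $(1+3^d)L^*$ in the limit. When labels are flipped with a constant probability $p$, Theorem 2 shows that the expected size of Hart's subset is larger by a factor of order at least $\ln(1/p)$.

**Theorem 1 needs a density.** Let $X$ be uniform on the three segments $[0,1]\times\{-1,0,1\}$. Give label 1 to the top segment and label 0 to the others, so that $L^*=0$.

Divide $[0,1]$ into $n$ equal intervals. Call an interval *special* if it contains the abscissae of exactly three sample points: a bottom point in its first fifth, a top point in its central fifth, and a bottom point in its last fifth. The probability of this tends to $e^{-1}15^{-3}$.

Suppose a special interval exists. Keep all bottom points and the top points of the special intervals. Top and bottom sample points are classified correctly. So are the middle ones, since their abscissae lie outside the special intervals. Yet the middle segment is misclassified over the central fifth of every special interval. Hence $\liminf_n\mathbb E\max_SL(S)>0$.

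## 4 Conclusions

For distributions with a density in a fixed dimension, consistency alone keeps the asymptotic risk within a constant multiple of the Bayes risk. The best such constant is exponential in the dimension. Hart's algorithm stores a fraction of the sample comparable to $H(Y\mid X)$.

For small noise, the mean volume $\kappa_d$ of one random polytope answers both of Hart's questions. A mislabelled point costs about $\kappa_d\ln(1/p)$ prototypes, and condensing multiplies the excess risk of the nearest neighbour rule by $\kappa_d$. On the line the risk rises from about $2L^*$ to about $2.18L^*$.

The results are asymptotic in the sample size. At a fixed noise level we bound the upper and lower limits but do not prove that they coincide. The value of $\kappa_d$ for $d\ge2$ and its exact growth rate also remain open.
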